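\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Two Parallel Edges: A Short Proof of Identifiability for Box--Cox Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) requires a measurement scale on which the sources mix linearly. The AdaptICA method of Jalili, Liu, Calhoun and Lin looks for this scale among grouped Box--Cox transformations. Its basic theorem says that the true transformation is the unique minimizer of a profiled mutual-information criterion. We give a short, elementary proof for compactly supported data with arbitrary source densities. The proof takes two channels, follows two parallel edges of their joint support, and differentiates once. It uses no identifiability theorem for linear or post-nonlinear ICA. It also finds the zero set of the criterion for every invertible mixing matrix, and hence the exact condition for uniqueness. One inequality in the original statement is false as printed. We show this and prove the intended property, that the minimum is well separated.
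\end{abstract}
key words: Blind source separation, Box--Cox transformation, Identifiability, Mutual information, Post-nonlinear mixture

\section{Introduction}
\label{sec:intro}

Independent component analysis (ICA) explains a multivariate signal as a linear mixture of independent sources. The mixture can be undone, up to order and scale, when at most one source is Gaussian \citep{comon1994}. This guarantee is lost under general nonlinear mixing \citep{hyvarinen1999}. Between the two cases lie post-nonlinear models, in which each channel of a linear mixture is distorted separately. \citet{jalili2026} recently proposed AdaptICA, which removes such distortions with the power transformations of \citet{box1964}. The exponents are chosen to minimize the mutual information that remains after the best linear demixing.

The theory of the method rests on their Theorem~1, which states that this criterion singles out the true exponents. There are two difficulties. A wrong transformation might turn the data into a linear mixture of \emph{other} independent sources. Linear ICA theory does not exclude this, because the two source vectors would not be linearly related. In addition, the criterion is an infimum over a noncompact set of matrices, so it might vanish although no demixing matrix achieves independence.

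Earlier work on post-nonlinear mixtures addresses the first difficulty in several ways. \citet{taleb1999} and \citet{achard2005} analyze identities between differentiable densities. \citet{lyu2022} dispense with independence but need more channels than sources. Closest to this note is the geometric approach of \citet{babaie2002}, who treat two bounded sources by asking which componentwise maps carry one parallelogram to another. \citet{theis2005} extend it to analytic distortions in higher dimensions. As we recall their argument, it takes the source support to be a full box, passes through maps between parallelepipeds and a functional equation, and excludes some mixing matrices. The idea of combining the boundary of the support with analyticity is due to these last two papers, which cover a wider class of distortions than we do.

We show that the Box--Cox problem needs only a small part of this geometry. First, one can discard all channels but two, whatever the number of sources. Second, a pair of opposite inequalities matches an edge of the support before and after transformation, even if the support is disconnected. Third, one pair of parallel edges already determines the exponent. No density is differentiated, no functional equation is solved, and no mixing matrices are set aside. A short compactness argument handles the second difficulty.

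Two points about scope should be made at the outset. \citet{jalili2026} place their regularity conditions and their proof in a supplement that was not part of the arXiv text available to us, so we cannot compare with either line by line. We use only conditions named in their main text, and under these we characterize exactly when uniqueness holds. Also, one inequality in their theorem cannot be proved as printed, because it is false in general. Section~\ref{sec:theory} gives the correction.

Section~\ref{sec:method} recalls the model and the criterion, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} tests the hypotheses on three examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the whole identifiability proof, and Appendix~\ref{app:gap} justifies the correction.

\section{Methodology}
\label{sec:method}

For $x>0$, the Box--Cox transformation is
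\[
T_\alpha(x)=\frac{x^\alpha-1}{\alpha}\quad(\alpha\neq0),
\qquad T_0(x)=\log x .
\]
It is jointly continuous in $(\alpha,x)$ and has derivative $x^{\alpha-1}$. It maps $(0,\infty)$ onto an open half-line or onto $\R$. The change of scale $h=T_\beta\circ T_\alpha^{-1}$ is therefore strictly increasing and real analytic on an unbounded open interval, and
\begin{equation}
h'\bigl(T_\alpha(x)\bigr)=x^{\beta-\alpha},
\qquad\text{so $h'$ is injective unless $\beta=\alpha$.}
\label{eq:injective}
\end{equation}

The $d$ channels are partitioned into $K$ groups, and $G(j)$ denotes the group of channel $j$. For $\bl$ in a compact set $\Lambda\subset\R^K$, the map $T_{\bl}$ applies $T_{\lambda_{G(j)}}$ to coordinate $j$. The model of \citet{jalili2026} for the observed vector $\bx$ is
\begin{equation}
T_{\bl_0}(\bx)=\bA_0\bs,
\label{eq:model}
\end{equation}
where $\bl_0\in\Lambda$, the $d\times d$ matrix $\bA_0$ is invertible, and the sources $s_1,\dots,s_d$ are independent.

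Write $P_{\bu}$ for the law of a random vector $\bu$ and $\KL$ for Kullback--Leibler divergence. The mutual information
$\MI(\bu)=\KL(P_{\bu}\,\|\,P_{u_1}\otimes\dots\otimes P_{u_d})$
is nonnegative and is unchanged by rescaling the components. It vanishes exactly when they are independent. The profiled criterion is
\begin{equation}
g(\bl)=\inf_{\bW\ \mathrm{invertible}}\MI\bigl(\bW T_{\bl}(\bx)\bigr).
\label{eq:g}
\end{equation}
We quote one standard result, the lower semicontinuity of divergence \citep[Lemma~1.4.3]{dupuis1997}: if $P_n\to P$ and $Q_n\to Q$ weakly as probability measures on a Euclidean space, then
\begin{equation}
\KL(P\,\|\,Q)\le\liminf_{n}\KL(P_n\,\|\,Q_n).
\label{eq:lsc}
\end{equation}

\section{Theoretical results}
\label{sec:theory}

We work under model \eqref{eq:model} and two conditions.
\begin{itemize}
\item[(C1)] Each source has a Lebesgue density.
\item[(C2)] The support of $\bx$ is a compact subset of $(0,\infty)^d$.
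\end{itemize}
Condition (C1) is implicit in \citet{jalili2026}, who define mutual information through densities. Condition (C2) is our reading of their bounded-support assumption. For their choice $\Lambda=[-2,2]^K$, it says exactly that every candidate $T_{\bl}(\bx)$ is bounded. The densities need not be continuous or bounded, and their supports need not be intervals.

Call channel $j$ \emph{coupled} if it shares a source with another channel, that is, if $(\bA_0)_{ik}(\bA_0)_{jk}\neq0$ for some $i\neq j$ and some $k$. Let
\[
\Lambda_0=\bigl\{\bl\in\Lambda:\ \lambda_{G(j)}=\lambda_{0,G(j)}\text{ for every coupled channel }j\bigr\}.
\]
The main result says that $\Lambda_0$ is the zero set of the criterion.

\begin{theorem}[Identifiability of the transformation parameter]
\label{thm:main}
Assume \eqref{eq:model}, (C1) and (C2). Then $g\ge0$ on $\Lambda$, $g=0$ on $\Lambda_0$, and
\begin{equation}
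\inf_{\bl\in F}g(\bl)>0
\quad\text{for every closed $F\subset\Lambda$ disjoint from $\Lambda_0$.}
\label{eq:closed}
\end{equation}
Hence $g(\bl_0)=0$, and $\bl_0$ is the unique global minimizer of $g$ if and only if $\Lambda_0=\{\bl_0\}$. In that case
\begin{equation}
\inf_{\bl\in\Lambda:\ \|\bl-\bl_0\|\ge\varepsilon}g(\bl)>0
\quad\text{for every }\varepsilon>0.
\label{eq:separated}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition $\Lambda_0=\{\bl_0\}$ holds whenever every group contains a coupled channel, and for $\Lambda=[-2,2]^K$ the two are equivalent. It holds, for instance, if $d\ge2$ and a single source reaches all channels. Because the condition is necessary, it costs no generality: any further regularity assumptions that make $\bl_0$ the unique minimizer must imply it.

Property \eqref{eq:separated} is what estimation requires. If $\widehat{\bl}_n$ minimizes a sample criterion $\widehat g_n$ over $\Lambda$, then $g(\widehat{\bl}_n)\le2\sup_\Lambda|\widehat g_n-g|$. Uniform convergence of $\widehat g_n$, in probability or almost surely, therefore gives $\widehat{\bl}_n\to\bl_0$ in the same sense. This is the usual argument for M-estimators \citep[Theorem~5.7]{vaart1998}.

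\citet{jalili2026} also describe their conclusion as well-separation, but in place of \eqref{eq:separated} they print
\begin{equation}
\inf_{\bl\in\Lambda:\ \bl\neq\bl_0}g(\bl)>0.
\label{eq:printed}
\end{equation}
If $\Lambda_0=\{\bl_0\}$ and $\bl_0$ is isolated in $\Lambda$, as on a finite grid, then \eqref{eq:printed} is a case of \eqref{eq:separated}. If $\bl_0$ is not isolated, \eqref{eq:printed} forces $g$ to be discontinuous at $\bl_0$. This conflicts with the differentiability assumed in their Theorem~2, and the next result excludes it for ordinary sources.

\begin{theorem}[Absence of a uniform gap]
\label{thm:gap}
Assume \eqref{eq:model}, (C1) and (C2). Suppose that every source has finite differential entropy, as is the case when its density is bounded. Then $g(\bl)\to0$ as $\bl\to\bl_0$. In particular, \eqref{eq:printed} fails unless $\bl_0$ is isolated in $\Lambda$.
\end{theorem}

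The proof is in Appendix~\ref{app:gap}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Examples}
\label{sec:examples}

The following examples show that coupling, compact support and the existence of densities cannot simply be omitted. In each, $d=2$, $\Lambda=[-2,2]^K$, all true exponents equal $1$, and no source is Gaussian.

\subsection{Example 1: No coupled channel}

Let $\bA_0$ be the identity and let the sources be uniform on $[0,1]$. Conditions (C1) and (C2) hold. The channels remain independent under every $T_{\bl}$, so $g\equiv0$. Invertibility of the transformation and identifiability of linear ICA are thus not enough to identify $\bl_0$.

\subsection{Example 2: Noncompact support}

Let $E_1,E_2$ be independent standard exponential variables, let $K=1$, and put $\bx=(E_1+E_2,\,E_1)^\top$. Then \eqref{eq:model} holds with $\bs=(E_1-1,\,E_2)^\top$, and both channels are coupled. The pair $(x_1,\,x_2/x_1)$ has density $(r,v)\mapsto re^{-r}$ on $(0,\infty)\times(0,1)$, so its entries are independent. This is the classical gamma--beta independence \citep[see][]{lukacs1955}. Hence $\log x_1$ and $\log x_2-\log x_1$ are independent, and $g(0)=g(1)=0$.

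\subsection{Example 3: A discrete source}

Let $s_1$ be Bernoulli$(1/2)$, let $s_2$ be uniform on $[0,1]$, let $K=2$, and put $\bx=(1+s_1,\,1+s_1+s_2)^\top$. Both channels are coupled and (C2) holds. However, $T_\beta(x_1)=T_\beta(2)\,s_1$ only rescales the first channel, so $g(\beta,1)=0$ for every $\beta$.

\section{Conclusion and Future directions}
\label{sec:conclusion}

For compactly supported data with densities, a Box--Cox exponent is determined as soon as one channel in its group shares a source with another channel. The reason can be seen in the support of those two channels: a change of exponent cannot keep two opposite oblique edges straight and parallel.

Two questions remain. Example~2 suggests classifying the unbounded source laws for which uniqueness fails. Also, the proof of \eqref{eq:separated} is by compactness and gives no rate, so explicit lower bounds for $g$ near $\bl_0$ would be useful. We make no claim about the asymptotic normality or the demixing results of \citet{jalili2026}.

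\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

A \emph{planar mixture} is a random vector $\by=\sum_{k=1}^d\ba_ks_k$, where the vectors $\ba_k=(a_{1k},a_{2k})^\top$ span $\R^2$ and the $s_k$ are independent, bounded and atomless. Its \emph{slopes} are the ratios $a_{2k}/a_{1k}$ with $a_{1k}\neq0$. The first lemma adapts the familiar description of an edge of a sum of segments.

\begin{lemma}[An edge of the support]
\label{lem:edge}
Let $\by$ be a planar mixture with largest slope $p$. Let $t_0$ be the minimum of $y_1$ and $c$ the maximum of $y_2-py_1$ over its support. Then the support contains $(t,\,pt+c)$ for $t=t_0$ and for values $t>t_0$ arbitrarily close to $t_0$.
\end{lemma}

\begin{proof}
The support $S_k$ of $s_k$ is compact and has no isolated point. By independence, the support of $\by$ consists of all sums $\sum_k\ba_k\sigma_k$ with $\sigma_k\in S_k$. Changing the signs of $\ba_k$ and $s_k$ together, we may assume $a_{1k}\ge0$ for all $k$.

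If $a_{1k}>0$, take $\sigma_k=\min S_k$, and note that $a_{2k}-pa_{1k}\le0$. If $a_{1k}=0$, take $\sigma_k$ to maximize $a_{2k}\sigma_k$. This choice minimizes $\sum_ka_{1k}\sigma_k$ and maximizes $\sum_k(a_{2k}-pa_{1k})\sigma_k$, term by term, so it gives the point $(t_0,\,pt_0+c)$. Now pick $k$ with slope $p$ and increase $\sigma_k$ by an arbitrarily small amount within $S_k$. The first sum increases slightly and the second does not change.
\end{proof}

\begin{lemma}[Two parallel edges]
\label{lem:two}
Let $\by$ be a planar mixture with a nonzero slope. For $i=1,2$, let $h_i$ be strictly increasing and real analytic on an unbounded open interval $J_i$ containing the support of $y_i$. If $\bz=(h_1(y_1),h_2(y_2))^\top$ is also a planar mixture, then $h_2'$ is not injective.
\end{lemma}

\begin{proof}
To \emph{reverse axis $i$} is to replace $y_i$, $z_i$, $J_i$, $h_i(t)$ by $-y_i$, $-z_i$, $-J_i$, $-h_i(-t)$. This preserves the hypotheses. Reversing axis~1 negates all slopes, so we may assume that the largest slope $p$ of $\by$ is positive. Let $t_0$ and $c$ be as in Lemma~\ref{lem:edge}. Let $q$ be the largest slope of $\bz$, and let $b$ be the maximum of $z_2-qz_1$ over the support of $\bz$. By compactness, that support is the image of the support of $\by$.

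The open interval $I_c=\{t\in J_1:\ pt+c\in J_2\}$ contains $t_0$. On it define the analytic function
\[
\psi(t)=h_2(pt+c)-q\,h_1(t)-b .
\]
Each of the following occurs for values $t>t_0$ arbitrarily close to $t_0$.
\begin{itemize}
\item By Lemma~\ref{lem:edge} for $\by$, the point $(t,\,pt+c)$ is in the support of $\by$. Its image satisfies $z_2-qz_1\le b$, so $\psi(t)\le0$.
\item By Lemma~\ref{lem:edge} for $\bz$, some point $(t,v)$ in the support of $\by$ satisfies $h_2(v)=q\,h_1(t)+b$. Since $v\le pt+c$ and $h_2$ is increasing, $\psi(t)\ge0$.
\end{itemize}
By the intermediate value theorem, the zeros of $\psi$ accumulate at $t_0$. Hence $\psi\equiv0$ on $I_c$, and differentiating gives
\begin{equation}
p\,h_2'(pt+c)=q\,h_1'(t),\qquad t\in I_c .
\label{eq:edge}
\end{equation}

Reversing both axes leaves all slopes unchanged, and hence also $p$ and $q$. The same argument therefore proves \eqref{eq:edge} with $c$ replaced by the \emph{minimum} $c_*$ of $y_2-py_1$, on the nonempty interval $I_{c_*}$. We have $c_*<c$ because the $\ba_k$ span the plane. Since $J_2$ is a half-line or $\R$, one of $I_c$ and $I_{c_*}$ contains the other. At a common point $t$, the two identities give $h_2'(pt+c)=h_2'(pt+c_*)$.
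\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $g\ge0$. By (C1) and (C2), each $T_{\bl}(\bx)$ is bounded and, being a diffeomorphic image of $\bs$, has a density.

\smallskip
\emph{Step 1: $g$ vanishes on $\Lambda_0$.}
Let $\bl\in\Lambda_0$. If channel $j$ is not coupled, every column of $\bA_0$ with a nonzero entry in row $j$ is zero elsewhere. By invertibility there is exactly one such column, say column $k$. Changing the exponent of channel $j$ then amounts to replacing $s_k$ by a function of $s_k$. So $\bA_0^{-1}T_{\bl}(\bx)$ has independent components, and $g(\bl)=0$.

\smallskip
\emph{Step 2: a zero infimum is attained.}
Let $F\subset\Lambda$ be closed with $\inf_Fg=0$. Choose $\bl_n\in F$ and invertible $\bW_n$ such that $\bu_n=\bW_nT_{\bl_n}(\bx)$ has $\MI(\bu_n)\to0$. Rescale the rows of $\bW_n$ to unit length. Along a subsequence, $\bl_n\to\bl\in F$ and $\bW_n\to\bW$, so $\bu_n\to\bu=\bW T_{\bl}(\bx)$ almost surely. The joint laws and the products of the marginals converge weakly, and \eqref{eq:lsc} gives $\MI(\bu)=0$.

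The components of $\bu$ are thus independent and bounded. They are atomless, because the rows of $\bW$ are nonzero and $T_{\bl}(\bx)$ has a density. Hence $\mathrm{Cov}(\bu)=\bW\,\mathrm{Cov}(T_{\bl}(\bx))\,\bW^\top$ is diagonal with positive diagonal entries. It follows that $\bW$ is invertible and $T_{\bl}(\bx)=\bW^{-1}\bu$.

\smallskip
\emph{Step 3: the limit $\bl$ lies in $\Lambda_0$.}
Let channel $j$ share a source with channel $i\neq j$. Let $\by$ consist of coordinates $i$ and $j$ of $\bA_0\bs$, in this order, and let $\bz$ consist of the same coordinates of $\bW^{-1}\bu$. Both are planar mixtures, and the shared source gives $\by$ a nonzero slope. They are related by the changes of scale of Section~\ref{sec:method}, whose domains contain the supports by (C2). In particular,
\[
h_2=T_{\lambda_{G(j)}}\circ T_{\lambda_{0,G(j)}}^{-1}.
\]
By Lemma~\ref{lem:two}, $h_2'$ is not injective, so $\lambda_{G(j)}=\lambda_{0,G(j)}$ by \eqref{eq:injective}. This holds for every coupled $j$, so $\bl\in F\cap\Lambda_0$.

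\smallskip
Steps 2 and 3 prove \eqref{eq:closed}. Taking $F$ to be a single point shows that the minimizers of $g$ are exactly the points of $\Lambda_0$. When $\Lambda_0=\{\bl_0\}$, taking $F=\{\bl\in\Lambda:\|\bl-\bl_0\|\ge\varepsilon\}$ gives \eqref{eq:separated}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Let $\bl_n\to\bl_0$ in $\Lambda$ and put $\bu_n=\bA_0^{-1}T_{\bl_n}(\bx)$, so that $\bu_n\to\bs$ almost surely. By (C2), all components of $\bs$ and of the $\bu_n$ take values in one compact interval. Let $\nu$ be the uniform law on that interval. Finite entropy means that $\KL(P_{s_k}\|\nu)<\infty$ for every $k$.

By \eqref{eq:injective}, the map $\bs\mapsto\bu_n$ has Jacobian determinant $\prod_jx_j^{\delta_{nj}}$, where $\delta_{nj}=\lambda_{n,G(j)}-\lambda_{0,G(j)}\to0$. The chain rule for divergence gives the first equality below, and a change of variables gives the second:
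\begin{align*}
\MI(\bu_n)+\sum_k\KL(P_{u_{nk}}\|\nu)
&=\KL(P_{\bu_n}\|\nu^{\otimes d})\\
&=\sum_k\KL(P_{s_k}\|\nu)-\sum_j\delta_{nj}\,\mathbb{E}\log x_j .
\end{align*}
The last sum tends to zero. By \eqref{eq:lsc}, $\liminf_n\KL(P_{u_{nk}}\|\nu)\ge\KL(P_{s_k}\|\nu)$ for each $k$. Therefore $0\le g(\bl_n)\le\MI(\bu_n)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Achard and Jutten(2005)]{achard2005}
S.~Achard and C.~Jutten.
Identifiability of post-nonlinear mixtures.
\emph{IEEE Signal Processing Letters}, 12:423--426, 2005.

\bibitem[Babaie-Zadeh et~al.(2002)]{babaie2002}
M.~Babaie-Zadeh, C.~Jutten, and K.~Nayebi.
A geometric approach for separating post non-linear mixtures.
In \emph{Proceedings of the 11th European Signal Processing Conference (EUSIPCO)}, 2002.

\bibitem[Box and Cox(1964)]{box1964}
G.~E.~P. Box and D.~R. Cox.
An analysis of transformations.
\emph{Journal of the Royal Statistical Society, Series B}, 26:211--252, 1964.

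\bibitem[Comon(1994)]{comon1994}
P.~Comon.
Independent component analysis, a new concept?
\emph{Signal Processing}, 36:287--314, 1994.

\bibitem[Dupuis and Ellis(1997)]{dupuis1997}
P.~Dupuis and R.~S. Ellis.
\emph{A Weak Convergence Approach to the Theory of Large Deviations}.
Wiley, 1997.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999}
A.~Hyv\"arinen and P.~Pajunen.
Nonlinear independent component analysis: Existence and uniqueness results.
\emph{Neural Networks}, 12:429--439, 1999.

\bibitem[Jalili et~al.(2026)]{jalili2026}
L.~Jalili, J.~Liu, V.~D. Calhoun, and L.-H. Lin.
AdaptICA: Data-adaptive transformation learning for independent component analysis.
arXiv:2607.21901, 2026.

\bibitem[Lukacs(1955)]{lukacs1955}
E.~Lukacs.
A characterization of the gamma distribution.
\emph{Annals of Mathematical Statistics}, 26:319--324, 1955.

\bibitem[Lyu and Fu(2022)]{lyu2022}
Q.~Lyu and X.~Fu.
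Provable subspace identification under post-nonlinear mixtures.
In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2210.07532.

\bibitem[Taleb and Jutten(1999)]{taleb1999}
A.~Taleb and C.~Jutten.
Source separation in post-nonlinear mixtures.
\emph{IEEE Transactions on Signal Processing}, 47:2807--2820, 1999.

\bibitem[Theis and Gruber(2005)]{theis2005}
F.~J. Theis and P.~Gruber.
On model identifiability in analytic postnonlinear ICA.
\emph{Neurocomputing}, 64:223--234, 2005.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
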